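# Filling Committee Seats Before All Approvals Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** When approval ballots are uncertain, there may be no committee that is sure to be proportional. We ask how many of the $k$ seats can still be filled in advance if $u$ of the $n$ ballots are uncertain and the remaining seats are filled once these ballots are known. For justified representation (JR) and proportional justified representation (PJR), one can always fill $\lceil (k+1)n/(n+ku)\rceil-1$ seats. This is optimal under a divisibility condition, and within one seat of optimal whenever $n\ge k^3$. When $k$ divides $n$, we also characterize the schedules on which seats can be filled during a count. Extended justified representation (EJR) has a sharp threshold. With fewer than $n/k$ uncertain ballots, $\Omega(\sqrt k)$ seats can always be filled, and $\Omega(k)$ seats if ballots have bounded length. With exactly $n/k$ uncertain ballots, only one seat can be guaranteed.

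**Keywords:** Approval preferences, Committee voting, Uncertainty, Justified representation

## 1 Introduction

Collective decisions are often needed before all of their input is available. We consider *approval-based committee (ABC) voting*, in which $k$ candidates are chosen on the basis of the approval ballots of $n$ voters [12]. The usual fairness requirements are *justified representation (JR)* and its strengthenings PJR and EJR [1,15]. All three can be met when the ballots are known.

Aziz, Kagita, Rastegari and Suzuki [2] study ABC voting under four models of uncertain ballots. In each model, a committee that satisfies JR with probability one may fail to exist, and deciding whether one exists is NP-complete. A planner who finds that no such committee exists need not postpone the whole decision. If postal ballots are outstanding, or some members of a panel have yet to report, she can appoint part of the committee now and keep the other seats open.

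We call a set of candidates *safe* if it can be completed to a proportional committee however the uncertainty is resolved. A safe set of size $k$ is a necessarily proportional committee in the sense of [2]. Our question is: *if at most $u$ voters are uncertain, how large a safe set is guaranteed to exist?*

**Contributions.** For JR and PJR the answer, up to rounding, is
$$\tau=\left\lceil \frac{(k+1)n}{n+ku}\right\rceil-1 .$$
A greedy rule attains this number in polynomial time. The upper bound persists even if the planner knows the approval probabilities and accepts an arbitrarily small chance of success. The positive result follows from a theorem in which each seat has its own deadline during the count. That theorem also shows that announcing seats throughout the count costs a factor of $(1+o(1))\ln k$ in large electorates, compared with making a single announcement.

For EJR, we locate the exact point at which early decisions become impossible, assuming that $k$ divides $n$. If $u<n/k$, a safe set of size $\lfloor\sqrt k/2\rfloor$ always exists. If $n/k\le u<n$, the guarantee is exactly one seat. For ballots of length at most a constant $b\ge3$, a single additional uncertain voter lowers the guarantee from $\Theta(k)$ to $1$. As an illustration, with $100$ seats and $1\%$ of the ballots outstanding, $50$ seats can always be filled under PJR, but sometimes only one under EJR.

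The positive result for EJR is our main technical contribution. We do not determine the exact growth rate below the threshold when ballots have unbounded length. Table 1 summarizes the results.

| Uncertain voters | JR and PJR | EJR |
|---|---|---|
| $u<n/k^2$ | $k$ (T. 3) | $k$ (C. 2) |
| $n/k^2\le u<n/k$ | $\tau$ (T. 3) | at least $\lfloor\min\{k/4,\frac12\sqrt{n/u}\}\rfloor$ (T. 5) |
| $n/k\le u<n$ | $\tau$ (T. 3) | exactly $1$ if $k$ divides $n$ (T. 4) |

*Table 1. Guaranteed size of a safe set, in each of the four models. The value $\tau$ is always attainable. It is optimal under the divisibility condition of Theorem 3, and within one of optimal if $n\ge k^3$.*

## 2 Related Work

The closest papers are those of Imber et al. [8] and Aziz et al. [2]. The former studies whether a given committee possibly or necessarily satisfies JR, and whether a candidate necessarily wins under a fixed rule. The latter introduces the probabilistic setting used here. Their representation problems concern complete committees. We fix only part of the committee and allow any proportional completion.

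It is known that an entire committee can withstand changes to a fraction of order $1/k^2$ of the electorate. Kraiczy and Elkind [11] prove this for EJR using local search. This corresponds to the first row of Table 1, which we include for completeness. Kehne et al. [10] use the same slack between $n/k$ and $n/(k+1)$ to design stable randomized rules and dynamic rules that replace few members. Kehne [9] uses it to find proportional committees from sampled ballots. Our results concern larger amounts of uncertainty, and members are never replaced. We are not aware of earlier bounds for this setting.

Irrevocable selection has been studied by Do et al. [5], for candidates who arrive online, and by Oren and Lucier [13], for voters who arrive online and a welfare objective. Dong and Peters [6] study how to maintain proportionality when the candidate set changes.

We use several existing techniques. The rule in Section 4 is a variant of Greedy Monroe [17]. Its analysis and the matching adversary adapt the harmonic argument for cup games (see Dietz and Sleator [4]). Lemma 1 is the charging argument behind the greedy justified candidate rule [3,16], and Lemma 2 runs that rule with lowered thresholds, as in [10]. The procedure in Lemma 3 modifies the greedy cohesive rule [7,14].

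## 3 Preliminaries

Write $[t]=\{1,\dots,t\}$. An election has voters $V=[n]$, a set $C$ of at least $k$ candidates, and a profile $\mathcal A=(A_1,\dots,A_n)$ of approval sets $A_i\subseteq C$. A *committee* is a set of $k$ candidates, and $q=n/k$ is the *quota*. A voter is *represented* by a set of candidates if she approves one of its members.

The *common candidates* of a group $S\subseteq V$ are those in $\bigcap_{i\in S}A_i$. For a positive integer $\ell$, the group is *$\ell$-cohesive* if $|S|\ge\ell q$ and it has at least $\ell$ common candidates.

**Definition 1 (JR, PJR and EJR).** A set $W\subseteq C$ satisfies

- *JR* if it represents some voter in every $1$-cohesive group;
- *PJR* if $|W\cap\bigcup_{i\in S}A_i|\ge\ell$ for every $\ell$ and every $\ell$-cohesive group $S$;
- *EJR* if, for every $\ell$, every $\ell$-cohesive group contains a voter $i$ with $|A_i\cap W|\ge\ell$.

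EJR implies PJR, which implies JR, and an EJR committee always exists [1]. We apply the definitions to sets of any size, keeping $q$ fixed. Adding candidates preserves each axiom, so it suffices to construct sets of size at most $k$.

### 3.1 Uncertain Preference Models

The four models of [2] are as follows.

1. **Joint Probability:** an arbitrary distribution over profiles.
2. **Lottery:** each voter independently draws her approval set from her own distribution.
3. **Candidate-Probability:** voter $i$ approves candidate $c$ with probability $p_{i,c}$, independently over all pairs.
4. **Three-Valued Approval (3VA):** the special case in which all $p_{i,c}\in\{0,\frac12,1\}$.

Each model can express the distributions of the next. A profile is *plausible* if it has positive probability. A voter is *certain* if she has the same approval set in all plausible profiles, and *uncertain* otherwise.

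### 3.2 Safe Sets and Schedules

Let $X$ be one of the three axioms.

**Definition 2 (Safe set).** A set $T\subseteq C$ is *safe for $X$* if, for every plausible profile, some committee containing $T$ satisfies $X$. We write $\sigma_X(n,k,u)$ for the largest $t$ such that every instance with $n$ voters, committee size $k$ and at most $u$ uncertain voters has a safe set of size $t$.

Subsets of safe sets are safe, and $\sigma_X$ is non-increasing in $u$. Its value is the same in all four models. Indeed, setting $p_{i,c}=\frac12$ for every uncertain voter $i$ and every candidate $c$ gives a 3VA instance in which all previously plausible profiles remain plausible. In positive results we assume that exactly $u$ voters are uncertain, by treating some certain voters as uncertain if necessary.

Seats can also be filled at different times while the ballots are revealed one by one.

**Definition 3 (Schedule).** A *schedule* is a sequence of integers $n\ge u_1\ge\dots\ge u_k\ge0$. It is *feasible for $X$* if some deterministic rule irrevocably fills seat $j$ after seeing only the first $n-u_j$ ballots, for each $j\in[k]$, and obtains a committee satisfying $X$ for every candidate set and profile.

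Thus $\sigma_X(n,k,u)\ge t$ if and only if the schedule with $u_1=\dots=u_t=u$ and all other entries zero is feasible for $X$.

## 4 Schedules for JR and PJR

Fix a schedule, and put $u_0=n$ and $u_{k+1}=0$. The ballots fall into $k+1$ batches of sizes $n_j=u_{j-1}-u_j$, and seat $j$ is filled after batch $j$. Define the *load* of the schedule as
$$\Lambda=\sum_{j=1}^{k+1}\frac{n_j}{k+2-j}=\frac n{k+1}+\sum_{j=1}^k\frac{u_j}{(k+1-j)(k+2-j)}. \tag{1}$$
Its *rounded load* is $r_{k+1}$, where
$$r_1=n_1,\qquad r_{j+1}=\left\lfloor\frac{k+1-j}{k+2-j}\,r_j\right\rfloor+n_{j+1}\quad(j\in[k]).$$
Dividing the recurrence by $k+1-j$ shows that it would give $r_{k+1}=\Lambda$ without the floors. After this division, the $j$th floor loses at most $1/(k+2-j)$. Hence
$$\Lambda-\ln(k+1)\le r_{k+1}\le\Lambda. \tag{2}$$

**Theorem 1.** *Consider any schedule.*

1. *If $\Lambda<q$, it is feasible for PJR by a polynomial-time rule.*
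2. *If $r_{k+1}\ge q$, it is not feasible for JR, even if each voter approves one candidate.*
3. *If $k$ divides $n$, then feasibility for JR, feasibility for PJR and the inequality $r_{k+1}<q$ are equivalent.*

*Proof.* **Part 1.** Give each voter a budget of $1$ when her ballot is revealed. For seat $j$, elect an unelected candidate $c_j$ whose revealed supporters have the largest total remaining budget. These supporters pay the smaller of this total and $q$, shared in any way their budgets allow. Call the payment $p_j$.

Suppose that the final committee violates PJR for an $\ell$-cohesive group $S$. Its voters have paid for at most $\ell-1$ candidates, so together they retain at least $q$. They also have an unelected common candidate $c_{k+1}$. For the analysis, let them pay $q$ for $c_{k+1}$.

For $j\le l\le k+1$, let $x_{l,j}$ be the amount paid for $c_l$ by voters in the first $j$ batches, and put $M_j=\sum_{l=j}^{k+1}x_{l,j}$. Fix $j\in[k]$. When seat $j$ was filled, $c_l$ was available and its revealed supporters held at least $x_{l,j}$. Also $x_{l,j}\le q$. Therefore $x_{l,j}\le p_j=x_{j,j}$. Since batch $j+1$ has total budget $n_{j+1}$, we obtain
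$$p_j\ge\frac{M_j}{k+2-j},\qquad M_{j+1}\le M_j-p_j+n_{j+1}. \tag{3}$$
It follows that
$$\frac{M_{j+1}}{k+1-j}\le\frac{M_j}{k+2-j}+\frac{n_{j+1}}{k+1-j}.$$
As $M_1\le n_1$ and $M_{k+1}=q$, summing gives $q\le\Lambda$. This proves Part 1.

**Part 2.** Take $k+1$ candidates. Let each successive voter approve only one candidate, namely an unelected one with the fewest supporters so far. The supports of the unelected candidates then always differ by at most one.

If their total support is $M$ just before seat $j$ is filled, the elected candidate has at most $\lceil M/(k+2-j)\rceil$ supporters. The others retain at least $\lfloor M(k+1-j)/(k+2-j)\rfloor$, which is non-decreasing in $M$. By induction, the total support of the unelected candidates after batch $j$ is at least $r_j$. The candidate left over at the end therefore has at least $r_{k+1}\ge q$ supporters, all unrepresented.

**Part 3.** If $q$ is an integer, every payment in Part 1 can be made in whole units. Then (3) gives $p_j\ge\lceil M_j/(k+2-j)\rceil$, and induction gives $M_j\le r_j$. A violation of PJR thus implies $q\le r_{k+1}$. Part 2 and the fact that PJR implies JR complete the equivalence. ∎

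*Example:* Let $k=3$ and $n=120$, so $q=40$ and $\Lambda=30+u_1/12+u_2/6+u_3/2$. One seat can be filled with $72$ ballots outstanding. Alternatively, two seats can be filled with $30$ outstanding. No rule can promise both, since the schedule $(72,30,0)$ has rounded load $41$. The schedule $(60,24,0)$ has load $39$ and is feasible.

## 5 Safe Sets for JR and PJR

The adversary in Theorem 1 reacts to the planner's choices. We first show that, for a single announcement, a known distribution with independent approvals can be just as harmful.

**Theorem 2.** *Let $t\in[k]$ and $0<\varepsilon<1$, and suppose that*
$$\left\lfloor\frac{n-u}{k+1}\right\rfloor+\left\lfloor\frac u{k+1-t}\right\rfloor\ge q .$$
*There is a Candidate-Probability instance with at most $u$ uncertain voters in which each set of $t$ candidates extends to a JR committee with probability less than $\varepsilon$.*

*Proof.* Form $k+1$ parties $P_\alpha$, each with $\lfloor(n-u)/(k+1)\rfloor$ certain voters. Form $k+1-t$ blocks $Q_\beta$, each with $d=\lfloor u/(k+1-t)\rfloor$ uncertain voters. Any remaining voters approve nothing.

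For each pair $(\alpha,\beta)$, create a set $C_{\alpha,\beta}$ of $M$ candidates. Each of them is approved with certainty by the voters of $P_\alpha$, with probability $p=\varepsilon/(2nk)$ by each voter of $Q_\beta$, and by nobody else. Choose $M$ so large that $(k+1)^2(1-p^d)^M<\varepsilon/2$.

Fix a set $T$ of size $t$. By a union bound, with probability greater than $1-\varepsilon$ no uncertain voter approves a member of $T$, and every $C_{\alpha,\beta}$ contains a candidate approved by all of $Q_\beta$.

In this event, consider a committee $W\supseteq T$. Its $k$ members leave some party $P_\alpha$ unrepresented. The $k-t$ members of $W\setminus T$ leave some block $Q_\beta$ unrepresented, and $T$ represents nobody in that block. The group $P_\alpha\cup Q_\beta$ is $1$-cohesive, so $W$ violates JR. ∎

Put $\theta(u)=(k+1)n/(n+ku)$, so that $\tau$ is the largest integer strictly below $\theta(u)$.

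**Theorem 3.** *For all $n$, $k$ and $0\le u\le n$,*
$$\sigma_{\rm JR}(n,k,u)\ge\sigma_{\rm PJR}(n,k,u)\ge\tau .$$
*A safe set for PJR of size $\tau$ can be found in polynomial time. Moreover:*

1. *Both values equal $\tau$ if $\tau=k$, or if $k+1$ divides $n-u$ and $k-\tau$ divides $u$.*
2. *Both values are at most $\tau+1$ if $n\ge k^3$.*
3. *The two values coincide if $k$ divides $n$.*

*Proof.* The schedule that fills $t$ seats with $u$ ballots outstanding, and the other seats at the end, has load
$$\Lambda(t)=\frac{n-u}{k+1}+\frac u{k+1-t}.$$
The inequality $\Lambda(t)<q$ is equivalent to $ut<q(k+1-t)$, and hence to $t<\theta(u)$. Theorem 1 gives the lower bound, the algorithm and Part 3.

For Part 1 we may assume $\tau<k$. Then $\Lambda(\tau+1)\ge q$, and Theorem 2 applies with $t=\tau+1$ because its floors lose nothing.

For Part 2, let $t=\tau+1$. We may assume $t<k$. Since $ut\ge q(k+1-t)$,
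$$\Lambda(t+1)-\Lambda(t)=\frac u{(k-t)(k+1-t)}\ge\frac q{t(k-t)}\ge\frac{4q}{k^2}\ge4 .$$
The floors in Theorem 2 lose less than $2$, so that theorem applies to $t+1$. ∎

One might hope to stay close to this bound at every moment of the count. Say that a rule *keeps pace $\rho$* if, for every $u$, it has filled at least $\lfloor\theta(u)/\rho\rfloor$ seats when $u$ ballots are outstanding.

**Corollary 1.** *Fix $0<\varepsilon<1$. For all sufficiently large $k$ and all $n\ge k^3$, some rule guaranteeing PJR keeps pace $(1+\varepsilon)\ln k$, and no rule guaranteeing JR keeps pace $(1-\varepsilon)\ln k$.*

*Proof.* Let $\rho=(1\pm\varepsilon)\ln k$ and $J=\lfloor(k+1)/\rho\rfloor$. Keeping pace $\rho$ amounts to meeting the deadlines
$$u_j=\left\lfloor q\left(\frac{k+1}{\rho j}-1\right)\right\rfloor\quad(j\le J),\qquad u_j=0\quad(j>J).$$
We have $\sum_j u_j=(1+o(1))\,n\ln k/\rho$ and $J=o(k)$. By (1),
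$$\Lambda-\frac n{k+1}=(1+o(1))\frac{\ln k}{\rho}\cdot\frac n{k^2}.$$
On the other hand, $q-n/(k+1)=(1+o(1))\,n/k^2$ and $\ln(k+1)=o(n/k^2)$. Both claims now follow from (2) and Theorem 1. ∎

## 6 Results for EJR

A *violation* of a set $W$ is a pair $(S,\ell)$ such that $S$ is $\ell$-cohesive and each of its voters approves fewer than $\ell$ members of $W$. We call $\ell$ its *level*. Levels are at most $k$, and the group in a violation has a common candidate outside $W$. Enlarging $W$ creates no new violation.

We use the following standard charging argument [3,16].

**Lemma 1.** *Suppose that candidates are added to a set one at a time, in steps with non-increasing positive integer levels. A step of level $\ell$ charges $1/\ell$ to some supporters of the new candidate, each of whom approves fewer than $\ell$ members before the step. Then every voter pays at most $1$. A voter represented by the initial set pays less than $1$.*

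*Proof.* If a voter is last charged at level $\ell$, she is charged at most $\ell$ times, and at most $\ell-1$ times if she was initially represented. Each charge is at most $1/\ell$. ∎

The *standard completion* of a set repeatedly takes a violation $(S,\ell)$ of largest level, adds one new common candidate of $S$, and charges each voter of $S$ the amount $1/\ell$. Each step collects at least $q$, and the final set satisfies EJR.

### 6.1 At Least One Quota of Uncertain Voters

At $u=q$, Theorem 3 still allows $\lfloor k/2\rfloor$ seats to be filled under PJR. Under EJR, the same uncertain voters can raise the claims of two groups at once.

**Theorem 4.** *If $k$ divides $n$ and $n/k\le u<n$, then $\sigma_{\rm EJR}(n,k,u)=1$. The upper bound holds even if every certain voter approves three candidates.*

*Proof.* For the lower bound, fix a certain voter. Let $w$ be a candidate she approves, or any candidate if her ballot is empty. In the standard completion of $\{w\}$, she pays less than $1$. The total payment is less than $n=kq$, so at most $k-1$ candidates are added. Thus $\{w\}$ is safe.

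For the upper bound it suffices to take $u=q$. The candidates form $k$ disjoint triples $D_1,\dots,D_k$. For $j\in[k-1]$, a party $P_j$ of $q$ certain voters approves exactly $D_j$. The other $q$ voters form a set $U$ and may submit any ballots. Let $T$ consist of two candidates.

Suppose first that $T$ meets at most one of $D_1,\dots,D_{k-1}$. Let all voters of $U$ approve the same single candidate of $D_k\setminus T$. Then JR requires at least $k-1$ candidates outside $T$, which is too many.

Otherwise we may assume that $T$ meets $D_1$ and $D_2$. Let every voter of $U$ approve exactly $(D_1\cup D_2)\setminus T$. Both $P_1\cup U$ and $P_2\cup U$ are then $2$-cohesive. An EJR committee containing $T$ must give a seat to each of the other $k-3$ parties, which leaves one seat. However this seat is filled, every voter of $U$ approves at most one member, and so does every voter of at least one of $P_1,P_2$. This violates EJR. ∎

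### 6.2 Less Than One Quota of Uncertain Voters

We now show that the threshold in Theorem 4 cannot be lowered by even one voter. The first step either finds a large safe set or removes all violations of high level.

**Lemma 2.** *Let $t\in[k]$, and let $b\ge0$ be an integer with $tu<(b+1)q$. Then there is a set $T$ for which one of the following holds:*

1. *$|T|=t$ and $T$ is safe for EJR.*
2. *$|T|<t$ and $T$ has no violation of level greater than $b$ in any plausible profile.*

*Proof.* Start with $T=\emptyset$, and do the following for $\ell=k,k-1,\dots,b+1$. While $|T|<t$, look for a candidate outside $T$ with at least $\ell q-u$ certain supporters who each approve fewer than $\ell$ members of $T$. If there is one, add it and charge each of these supporters $1/\ell$. If there is none, move to the next level.

If level $\ell$ ends with $|T|<t$, no violation of level $\ell$ remains in any plausible profile, since its group would supply another candidate to add. So the second alternative holds if the procedure ends with $|T|<t$.

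Otherwise, suppose that the $t$th candidate is added at level $\ell^*$. Fix a plausible profile and let $W$ be the standard completion of $T$. It uses only levels at most $\ell^*$, so Lemma 1 applies to the whole sequence of additions. Each of the first $t$ steps collects at least $q-u/(b+1)$, and each later step collects at least $q$. Hence $q|W|\le n+tu/(b+1)<n+q$, which gives $|W|\le k$. ∎

Taking $b=0$ and $t=k$, and padding $T$ in the second alternative, recovers the known robustness at scale $n/k^2$.

**Corollary 2.** *If $u<n/k^2$, then $\sigma_{\rm EJR}(n,k,u)=k$.*

It remains to handle violations of bounded level. Here we choose candidates that cover the certain voters efficiently, and complete them by giving each violating group of level $\ell\ge2$ only $\ell-1$ new candidates. An initially unrepresented voter may then have to be served twice. For certain voters, the optimality of the initial set pays for this. For uncertain voters, it causes an excess of at most $u/q$ seats, which disappears on rounding when $u<q$.

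**Lemma 3.** *Let $u<q$, and let $t$ and $b$ be positive integers. A safe set for EJR of size $t$ exists under either of the following conditions:*

- *(a) $(2t-1)b\le k$, and no plausible profile has an $\ell$-cohesive group with $\ell>b$.*
- *(b) $4tb\le k$ and $u<q/2$, and some set $T$ with $|T|\le t$ has no violation of level greater than $b$ in any plausible profile.*

*Proof.* **The initial set.** For $Y\subseteq C$, let $\operatorname{cov}(Y)$ be the number of certain voters represented by $Y$, and put
$$\Phi(Y)=\operatorname{cov}(Y)-q|Y|.$$
Let $B_0$ maximize $\Phi$ over all subsets of $C$. Starting from $B_0$, and as long as the set has fewer than $t$ members, add a new candidate that increases $\operatorname{cov}$ the most. Call the result $B$, and let $\delta=\Phi(B_0)-\Phi(B)\ge0$. We have $|B|\ge t$, with equality if $\delta>0$. We will show that $B$ is safe. A certain voter is *covered* if $B$ represents her.

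**The completion.** Fix a plausible profile and a starting set $W_0\supseteq B$. Repeatedly take a violation $(S,\ell)$ of largest level.

- If $\ell\ge2$, add $\ell-1$ new common candidates of $S$, or all remaining ones if there are fewer. Call $S$ a *high group*.
- If $\ell=1$, add one common candidate of $S$. Call $S$ a *low group*.

The levels do not increase, and the final set $W$ satisfies EJR. Let $h$ and $g$ be the numbers of high and low steps.

After a step, every voter in its group is represented. Suppose that a voter in a high group of level $\ell$ was already represented before the step. Afterwards she approves at least $\ell$ members, because either she gains $\ell-1$ or all common candidates of the group have been selected. She therefore belongs to no later group.

It follows that every voter lies in at most two high groups, and a covered voter in at most one. A voter in a low group is not covered and lies in no other group.

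Let $H$ be the set of certain voters in high groups, and let $H_2\subseteq H$ consist of those in two high groups. Let $F$ be the set of certain voters in low groups, and let $v$ be the number of uncertain voters in low groups. The uncertain voters account for at most $2(u-v)+v$ group memberships. A high step adds at most $|S|/q-1$ candidates, and a low step adds at most $|S|/q$. Consequently,
$$q|W|\le q|W_0|+|H|+|H_2|+|F|-qh+2u-v. \tag{4}$$

**Three estimates.** First, choose one common candidate from each high group. This gives at most $h$ candidates that represent all of $H$. By the choice of $B_0$,
$$|H|-qh\le\Phi(B_0)=\operatorname{cov}(B)-q|B|+\delta .$$
The covered voters, $H_2$ and $F$ are disjoint sets of certain voters, so $\operatorname{cov}(B)+|H_2|+|F|\le n-u$. Substituting in (4) gives
$$q|W|\le n+u-v+\delta\qquad\text{if }W_0=B. \tag{5}$$

Second, suppose that $g>0$. Some low group contains at most $v/g$ uncertain voters. A common candidate of this group lies outside $B$ and has at least $q-v/g$ certain supporters who are not covered. It was available in each of the at most $t$ greedy steps from $B_0$ to $B$, so each such step lowered $\Phi$ by at most $v/g$. Hence
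$$\delta g\le tv, \tag{6}$$
which also holds when $g=0$.

Third, a high group contains at most $q$ certain voters who are not covered. Otherwise, adding one of its common candidates to $B_0$ would increase $\Phi$. Thus $2|H_2|\le qh$. Since $|H|+|F|\le n-u$, inequality (4) gives
$$q|W|\le n+u+q\left(|W_0|-\frac h2\right). \tag{7}$$

In the cases below, we use that $q|W|<n+q$ implies $|W|\le k$.

**Condition (a).** Take $W_0=B$. If $\delta\le v$, then (5) gives $q|W|\le n+u<n+q$. Otherwise $|B|=t$, and (6) gives $g\le t-1$. If $h\ge2t$, then (7) gives $q|W|\le n+u$. If $h\le2t-1$, then, as all levels are at most $b$,
$$|W|\le t+(2t-1)(b-1)+(t-1)=(2t-1)b\le k .$$

**Condition (b).** If $\delta\le u$, take $W_0=B$. Then (5) gives $q|W|\le n+2u<n+q$. Otherwise take $W_0=B\cup T$. We have $|W_0|\le2t$, all levels are at most $b$, and (6) gives $g<t$. If $h\ge4t$, then (7) gives $q|W|\le n+u$. If $h<4t$, then
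$$|W|\le2t+4t(b-1)+t\le4tb\le k .$$

In every case, $B$ extends to an EJR committee. So $B$ is safe, as is each of its subsets of size $t$. ∎

**Theorem 5.** *If $0<u<n/k$, then*
$$\sigma_{\rm EJR}(n,k,u)\ \ge\ \left\lfloor\min\left\{\frac k4,\ \frac12\sqrt{\frac nu}\right\}\right\rfloor\ \ge\ \left\lfloor\frac{\sqrt k}2\right\rfloor .$$
*If, in addition, every certain voter approves at most $b$ candidates, where $b\ge1$, then there is a safe set for EJR of size $\lfloor(k+b)/(2b)\rfloor$.*

*Proof.* Let $t$ be the middle expression. The second inequality follows from $n/u>k$ when $k\ge4$, and is trivial when $k<4$. For the first inequality we may assume $t\ge1$. Note that $4t\le k$ and $4t^2u\le n$.

Suppose that $u<q/2$. Put $b'=\max\{1,\lfloor tu/q\rfloor\}$. Then $tu<(b'+1)q$ and
$$4tb'\le\max\{4t,\ 4t^2u/q\}\le k .$$
Lemma 2, applied with $b'$, gives either a safe set of size $t$ or the set required by Lemma 3(b).

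Suppose that $q/2\le u<q$. Then $2t^2\le k$. Since $tu<tq$, we can apply Lemma 2 with $t-1$ in place of $b$. In its first alternative we are done. In the second, a set with fewer than $t$ members has no violation of level $t$ or more. Any $\ell$-cohesive group with $\ell\ge t$ would give such a violation, so no plausible profile has one. Since $(2t-1)t\le k$, Lemma 3(a) applies with $t$ in place of $b$.

Finally, as $u<q$, every cohesive group contains a certain voter. If certain voters approve at most $b$ candidates, no group is $\ell$-cohesive with $\ell>b$. The last claim follows from Lemma 3(a), and is trivial if the stated size is zero. ∎

*Example:* Suppose that $k\ge2$ divides $n$ and that certain voters approve at most three candidates. With $n/k-1$ uncertain voters, $\lfloor(k+3)/6\rfloor$ seats can always be filled without endangering EJR. With one more uncertain voter, Theorem 4 gives an instance in which no two seats can be filled.

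## 7 Conclusion

We have studied how much of a proportional committee can be chosen before uncertainty is resolved. For JR and PJR, the guarantee declines gradually with the number of uncertain voters, and we determined it up to rounding. For EJR, with $k$ dividing $n$, the guarantee grows with $k$ exactly when fewer than $n/k$ voters are uncertain.

Several questions remain open. We do not know whether $\Omega(k)$ seats can be filled under EJR for all $u<n/k$ without a bound on ballot length. Lemma 3 solves a coverage problem optimally, and we do not know whether its guarantee can be attained in polynomial time. Finally, the upper bound of Theorem 4 carries over to every axiom that implies EJR, such as EJR+ [3]. Our positive result uses the $\ell$ common candidates of a cohesive group, so the threshold for those axioms may be lower.
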